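# Joint Controllability of Bidirectional Multi-Agent Networks: A Cut-Counting Theorem for Simultaneous Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, simultaneous link and agent failures are studied for leader-follower networks whose followers communicate in both directions. The main result extends Karger's bound on near-minimum cuts to any number of vertex failures below the vertex connectivity. Suppose that an undirected graph on $n$ vertices remains $\mu$-edge-connected, with $\mu>0$, after the removal of any set of at most $s$ vertices. Then all cuts of value at most $\alpha\mu$, in all of the resulting graphs, are restrictions of $n^{O(\alpha)}$ bipartitions, with an exponent independent of $s$. Constructive variants of this existence theorem give two randomized algorithms for bidirectional networks. The first decides joint $(r,s)$-controllability in time $(s+2)^{O(s)}n^{O(1)}$, for every $r$. The second runs in polynomial time and, whenever $r$ links and $s$ agents can destroy controllability, finds at most $r$ links and $\lceil4s/3\rceil$ agents that do so. The factor $4/3$ is optimal under the Small Set Expansion Hypothesis. Lastly, a guarantee against combined random and adversarial failures is derived, and examples show why bidirectionality is needed.

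## 1 Introduction

In a leader-follower network, a few externally driven agents steer the others through local exchanges of information. Whether they can do so depends on the information flow graph. This question was posed for Laplacian dynamics by Tanner [2], and for freely chosen weights it belongs to Lin's theory of structural controllability [3]. Jafari, Ajorlou and Aghdam [4] studied how many links, or how many agents, can fail before controllability is lost. Rahimian and Aghdam [1] introduced joint $(r,s)$-controllability to treat both kinds of failure at once. They described the admissible pairs $(r,s)$ for jointly critical digraphs, and raised the complexity of the general case as a question.

The underlying graph notion is the mixed connectivity of Beineke and Harary [5], whose conjecture on disjoint paths was recently proved in [6]. Separating two given vertices by $r$ edges and $s$ vertices is NP-hard [7,8], and in undirected graphs it is fixed-parameter tractable in $r+s$ [7]. Related approximation problems are studied in [9]. Bonnet and Cabello [10] showed that the global problem, in which any disconnection counts, is NP-hard and is W[1]-hard in $r$ alone. For the parameter $s$ alone they proved hardness only with two prescribed vertices, which leaves the global case unsettled.

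Link failures in undirected networks are much better understood, largely because of one theorem: there are only $O(n^{2\alpha})$ cuts within a factor $\alpha$ of the minimum [11]. Results on random failures [12] and on interdiction [13] rest on this bound. Once vertices can fail, even the minimum cuts may be exponentially many. Minimum vertex cuts have a structure theory of their own [14], but for mixed cuts the direct argument enumerates the failed vertices and gives $n^{s+O(\alpha)}$.

The aim of this paper is to remove $s$ from that exponent. The objects to count are bipartitions of the network, referred to here as *bottlenecks*. Theorem 1 states that, in an undirected graph, $n^{O(\alpha)}$ bottlenecks account for all $\alpha$-minimum mixed cuts, whatever the number of failed vertices below the vertex connectivity. Within one bottleneck, choosing the failed agents is a partial vertex cover problem in a bipartite graph.

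Three consequences follow for bidirectional networks. Joint controllability is fixed-parameter tractable in $s$ alone, by a randomized algorithm that also settles the remaining case of [10] (Theorem 2). The number of agents needed to destroy controllability can be approximated within $4/3+\varepsilon$ in randomized polynomial time, without exceeding the link budget (Theorem 3); no constant factor appears to have been known. Finally, tolerance to adversarial failures survives heavy random loss of links (Theorem 4).

The proof follows the random contraction paradigm of Karger and Stein [11]. It also draws on the use of sampled vertices to merge components [15], and on the separate treatment of very large hyperedges in [16]. The new difficulty is that the failed vertices may be adjacent to almost everything, so that a random contraction is very likely to pass through one of them. It is overcome by a dichotomy: either contraction can avoid these vertices, or many clusters depend on a common set of hubs, and then nearly all of those clusters lie on the same side of the cut.

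The paper is organized as follows. Section 2 fixes the model and the notation. Section 3 proves the cut-counting theorem. Section 4 applies it to joint controllability and discusses directed networks, and Section 5 concludes.

## 2 Preliminaries and Notation

All constants in $O(\cdot)$ are absolute. For a function $z$ on a set $J$, the sum of its values is written $z(J)$. An algorithm succeeds *with high probability* if it fails with probability at most $2^{-n}$. As usual, random choices with real probabilities are simulated to polynomially many bits.

### 2.1 Bidirectional Networks and their Joint Controllability

An information flow digraph has $n$ agents, divided into a nonempty set of leaders and a nonempty set $F$ of followers. It has no parallel links, no link enters a leader, and leaders do not fail. In the single-integrator model of [1], the network is structurally controllable if and only if every follower is reachable from a leader [1, Theorem 1]. The network is *bidirectional* if, for all followers $u,v$, the pair $(u,v)$ is a link exactly when $(v,u)$ is.

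**Definition 1** *An $(r,s)$-failure is a set of at most $r$ links and at most $s$ followers whose removal leaves a surviving follower unreachable. The least $r$ for which an $(r,s)$-failure exists is denoted by $\lambda_s$.*

For $r\ge1$ and $1\le s<|F|$, joint $(r,s)$-controllability in the sense of [1] means precisely that $\lambda_s\ge r$ and $\lambda_{s-1}\ge r+1$. If $r=0$ or $s=0$, an $(r,s)$-failure can be found by maximum flow computations whenever one exists. It is assumed throughout that $s\le n$.

A *pattern* is a pair $(A,W)$ of disjoint subsets of $F$ with $A\ne\varnothing$. Its *cost* is the number of links that enter $A$ from outside $A\cup W$. An $(r,s)$-failure exists if and only if some pattern has $|W|\le s$ and cost at most $r$. Only entering links are counted, so it is immaterial whether two opposite links fail together or separately.

### 2.2 Mixed Cuts and Bottlenecks

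A *weighted graph* $(V,c)$ is a set of at least two vertices with a symmetric nonnegative weight $c$ on pairs of distinct vertices. The total weight between disjoint sets $X,Y$ is $c(X,Y)$.

**Definition 2** *A mixed cut is a partition $(A,W,B)$ of $V$ whose sides $A$ and $B$ are nonempty. Its order is $|W|$ and its value is $c(A,B)$. The least value of a mixed cut of order at most $s$ is denoted by $\mu_s$. The cut is $\alpha$-minimum if $\mu_{|W|}>0$ and $c(A,B)\le\alpha\mu_{|W|}$. A set $L\subseteq V$ resolves the cut if $A\subseteq L\subseteq A\cup W$.*

Thus $L$ resolves the cut when $(A,B)$ is the restriction of the bottleneck $(L,V\setminus L)$ to the surviving vertices.

A bidirectional network has an *associated weighted graph* on $F\cup K$, where $K$ consists of $4n$ new vertices. Linked followers are joined with weight $1$, and pairs in $K$ with weight $n^2$. A follower that receives $m$ links from leaders is joined to each vertex of $K$ with weight $m/(4n)$.

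**Lemma 1** *In the associated graph, a pattern $(A,W)$ defines a mixed cut whose value is its cost. Conversely, a mixed cut of order $q\le2n$ and value $y<n^2$ yields a pattern with at most $q$ failed agents and cost at most $2y$. In particular, $\lambda_s/2\le\mu_s\le\lambda_s$.*

**Proof.** The first statement is immediate. For the second, let $(A,W,B)$ be the cut. Since $y<n^2$, the set $K\setminus W$ lies in one side, say $B$. It contains at least half of $K$, so each leader link into $A$ contributes at least $1/2$ to $y$. The required pattern is $(A,W\cap F)$. The last statement follows because $\lambda_s<n^2$. ■

## 3 Counting the Bottlenecks

In this section $n=|V|$, and $\alpha$ is a positive integer.

**Theorem 1** *There is an absolute constant $C$ such that the following hold for every weighted graph and every $\alpha$.*

*a) There is a family of at most $n^{C\alpha}$ vertex sets such that every $\alpha$-minimum mixed cut, of any order, is resolved by a member of the family.*

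*b) Given $s$ and a number $\mu$ with $0<\mu\le\mu_s$, a random set can be generated, in time polynomial in $\alpha$ and the input size, that resolves any fixed mixed cut of order at most $s$ and value at most $\alpha\mu$ with probability at least $(2^sn)^{-C\alpha}$.*

**Example 1** Join two cliques, each with at least $s+2$ vertices, by a matching of $s+1$ edges. Then $\mu_s=1$, and the vertex set of one clique resolves $(s+1)2^s$ different minimum cuts. A cycle shows that the exponent in part (a) must grow linearly with $\alpha$, already for order $0$. The graph $K_{s,n-s}$ shows that the condition $\mu_{|W|}>0$ cannot be dropped.

For the proof, fix a *target* cut $(A,W,B)$ and divide all weights by $\mu_{|W|}$ in part (a), or by $\mu$ in part (b). Then $c(A,B)\le\alpha$, and

$$\text{every mixed cut of order at most }|W|\text{ has value at least }1.\tag{1}$$

The bound $c(A,B)\le\alpha$ is assumed throughout this section, while (1) is invoked explicitly. The target appears only in the analysis; the procedures do not know it. An ordered pair $(u,v)$ of distinct vertices has *tail* $u$ and *head* $v$. It is *internal* if both vertices lie in $A$ or both lie in $B$.

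**Definition 3** *A clustering is a partition of $V$ into clusters, with an anchor $a_X\in X$ for each cluster $X$. It is faithful if no anchor lies in $W$ and no cluster meets both $A$ and $B$.*

When clusters are merged, one of their anchors is kept. The goal is to reach a faithful clustering with few clusters.

### 3.1 Random Marking and the Initial Clustering

Let $P\subseteq V$ and $d,T>0$. Let $z\ge0$ be a function on ordered pairs that vanishes when the head is in $P$. The *marking experiment* draws independent Poisson variables $m_v$ of mean $T/d$, for $v\notin P$. Given these, it marks each pair $(u,v)$ with $v\notin P$ independently, with probability $1-\exp(-d\,m_vz(u,v))$.

**Lemma 2** *The following statements hold.*

*a) Let $J$ be a set of pairs in which those with any one head have total $z$-value at most $1/d$. The probability that $J$ has no marked pair is at most $\exp(-Tz(J)/2)$.*

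*b) Let $I,D$ be disjoint sets of pairs with heads outside $W$. Let $\mathcal E$ be an event of probability at least $\pi>0$ that is determined by the marks on $I$. With probability at least*

$$\pi\exp\left(-\frac T\pi\Big(\frac{|W\setminus P|}{d}+z(D)\Big)\right),$$

*the event $\mathcal E$ occurs and no marked pair lies in $D$ or has its head in $W$.*

**Proof.** In (a), let $z_v$ be the total on the pairs of $J$ with head $v$. The probability equals $\prod_v\exp(-\frac Td(1-e^{-dz_v}))$, and $1-e^{-x}\ge x/2$ on $[0,1]$.

In (b), all $m_v$ with $v\in W\setminus P$ vanish with probability $\exp(-T|W\setminus P|/d)$, independently of the marks on $I\cup D$. Put $Y=\sum_{(u,v)\in D}d\,m_vz(u,v)$, so that $\mathbb EY=Tz(D)$. Given the Poisson variables, the marks on $I$ and $D$ are independent. Hence $\mathcal E$ occurs with $D$ unmarked with probability $\mathbb E[1_{\mathcal E}e^{-Y}]$. By Jensen's inequality this is at least $\pi\exp(-\mathbb E[Y\mid\mathcal E])\ge\pi\exp(-\mathbb EY/\pi)$. ■

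**Lemma 3** *Suppose that (1) holds for the cuts in which one side is a single vertex. Then a clustering that is faithful with probability at least $n^{-O(\alpha)}$ can be generated in polynomial time.*

**Proof.** Call $u\notin W$ *ordinary* if its weight to the opposite side is at most $1/8$. The remaining vertices outside $W$ form a set $E$ with $|E|<16\alpha$. Suppose first that an ordinary vertex exists. For ordinary $u$, let $S_u$ consist of the other vertices on its side, and put

$$\varphi_u(d)=\sum_{v\in S_u}\min\{1/d,\,c(u,v)\}.$$

The hypothesis gives $\varphi_u(1)\ge7/8$, and clearly $\varphi_u(2n)\le1/2$. Let $d$ be the least positive integer such that $\varphi_x(d)\le1/2$ for some ordinary $x$, and fix this $x$. Then $2\le d\le2n$, and every ordinary $y$ satisfies

$$\varphi_y(d)\ge\tfrac{d-1}{d}\,\varphi_y(d-1)>\tfrac14.$$

Put $P=\{v:c(x,v)\ge1/d\}$ and $H=P\cap S_x$. Then $|H|/d+c(x,S_x\setminus H)\le1/2$. Suppose that $W\setminus P$ had a subset $Y$ of size $|H|$. The mixed cut with side $\{x\}$ and removed set $(W\setminus Y)\cup H$ would have order $|W|$ and value at most

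$$\left(\tfrac12-|H|/d\right)+\tfrac18+|H|/d<1,$$

a contradiction. Therefore $|W\setminus P|<|H|\le d/2$.

Run the marking experiment with $T=16\ln(2n)$ and $z(u,v)=\min\{1/d,c(u,v)\}$ for $v\notin P$. Since $x$ is ordinary, $P$ has at most $d/8$ vertices on the side opposite to $x$. For each ordinary $y$ on that side, the internal pairs with tail $y$ thus have $z$-value at least $1/4-1/8$. By Lemma 2(a), with probability at least $1/2$ every such $y$ is the tail of a marked internal pair. Apply Lemma 2(b) to this event, with $D$ the pairs between $A$ and $B$, so that $z(D)\le2\alpha$. With probability $n^{-O(\alpha)}$ the event occurs, no marked pair joins $A$ and $B$, and no marked pair has its head in $W$.

Take as anchors $E\cup\{x\}$ and the heads of all marked pairs. A non-anchor that is the tail of a marked pair joins the head of one such pair. All other non-anchors join $x$. On the event above, a vertex outside $W$ that joins $x$ by this last rule is ordinary, so it lies on the side of $x$. The clustering is therefore faithful.

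If there is no ordinary vertex, the same assignment is faithful with no marks and any $x\in E$. The procedure guesses which case holds, together with $x$, $d$ and a list of $16\alpha$ vertices enumerating $E\cup\{x\}$. The guess is correct with probability $n^{-O(\alpha)}$. ■

### 3.2 Two Ways of Merging Clusters

Consider a clustering with $N$ clusters. An *arc of $X$* is a pair $(u,v)$ with $u\in X$ and $v\notin X$. A set $U$ *blocks* this arc if $v\in U$ or $u\in U\setminus\{a_X\}$. The *leak* $\ell_X(U)$ is the minimum of $1$ and the total weight of the arcs of $X$ not blocked by $U$.

**Definition 4** *A $(P,d)$-flow is a function $z$ on arcs, with $0\le z\le c$, that vanishes on arcs blocked by $P$ and satisfies two conditions for each cluster $X$:*

- *the arcs of $X$ carry at most $1$ in total;*
- *for each vertex $v\ne a_X$, the arcs of $X$ incident with $v$ carry at most $1/d$.*

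*The flow is spread if, for each $v$, the arcs of all clusters with head $v$ carry at most $3N/(5d)$.*

**Lemma 4** *Let $f_X$ be the largest amount that a $(P,d)$-flow can put on the arcs of $X$, and let $f$ be the largest total of a spread $(P,d)$-flow. Flows attaining these values can be computed in polynomial time, together with:*

*a) sets $U_X$ such that $|U_X|/d+\ell_X(P\cup U_X)\le f_X$;*

*b) sets $Z$ and $U'_X$ such that*

$$\frac1d\Big(\frac{3N}5|Z|+\sum_X|U'_X|\Big)+\sum_X\ell_X(P\cup Z\cup U'_X)\le f.$$

**Proof.** Form the network that is the union of the paths

$$\text{source}\to X\to u\to(X,v)\to v'\to\text{sink},$$

one for each arc $(u,v)$ of each cluster $X$ that is not blocked by $P$. Here $v'$ is a second copy of $v$. The five capacities are $1$, $1/d$, $c(u,v)$, $1/d$ and $3N/(5d)$, except that the second is infinite if $u=a_X$. The flows of this network correspond to the spread $(P,d)$-flows.

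Take a minimum cut. Let $Z$ record its edges of the fifth kind, and let $U'_X$ record its edges of the second and fourth kinds belonging to $X$. For each $X$, the cut contains either the source edge of $X$, or the middle edge of every arc of $X$ not blocked by $P\cup Z\cup U'_X$. This proves (b). For (a), use one cluster and make the last capacity infinite. ■

A merging step is *successful* if it produces a faithful clustering with at most $(1-1/12000)N$ clusters. The first such step is the *sampling step* for a $(P,d)$-flow $z$. It runs the marking experiment with $T=1$, and merges the clusters at the two ends of every marked arc.

**Lemma 5** *Let the clustering be faithful, with $N\ge10^8\alpha$. Suppose that $|W\setminus P|\le d$, and that the arcs with heads outside $W$ carry at least $N/600$. Then the sampling step is successful with probability at least $e^{-O(\alpha)}$.*

**Proof.** Let $D$ be the set of non-internal arcs with heads outside $W$. The arcs between $A$ and $B$ carry at most $2\alpha$. No vertex of $W$ is an anchor, so the arcs with tails in $W$ carry at most $|W\setminus P|/d\le1$. Thus $z(D)\le3\alpha$, and the internal arcs carry at least $N/1000$.

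Let $y_X\le1$ be the flow on the internal arcs of $X$. By Lemma 2(a), one of them is marked with probability at least $1-e^{-y_X/2}\ge y_X/3$. The number of clusters with a marked internal arc has mean at least $N/3000$ and never exceeds $N$. It is therefore at least $N/6000$ with probability at least $1/6000$. By Lemma 2(b), with probability $e^{-O(\alpha)}$ this happens and only internal arcs are marked. The new clustering is then faithful, and it has at least $N/12000$ fewer clusters. ■

The second step uses a set $P$ of *hubs*, a positive integer $j$, and sets $U_X$ intended to satisfy

$$\sum_X|U_X|\le\frac{2jN}3,\qquad\sum_X\ell_X(P\cup U_X)\le\frac N{30}.\tag{2}$$

Call $X$ *enclosed* if $|U_X|\le4j/5$ and $\ell_X(P\cup U_X)\le1/2$. The *pooling step* selects each enclosed cluster independently with probability $1/2$, and merges all selected clusters into one. From now on, write

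$$h=|W\setminus P|+1.$$

**Lemma 6** *Let the clustering be faithful, with $N\ge10^8\alpha$. Suppose that (1) and (2) hold, that $j\le h$, and that*

$$\min\{|P\cap A|,\,|P\cap B|\}\le h/10.\tag{3}$$

*Then the pooling step is successful with probability at least $e^{-O(\alpha)}$.*

**Proof.** By (2), at least $N-5N/6-N/15=N/10$ clusters are enclosed. By symmetry, assume $|P\cap B|\le h/10$. It will be shown that at most $12\alpha$ enclosed clusters are anchored in $B$.

Fewer than $10$ clusters contain $h/10$ or more vertices of $W\setminus P$. Let $X$ be any other enclosed cluster anchored in $B$, and put

$$W'=\big((P\setminus A)\cup U_X\cup(X\cap W)\big)\setminus\{a_X\},\qquad A'=X\setminus W',\qquad B'=V\setminus(X\cup W').$$

Then

$$|W'|<|W\cap P|+\frac h{10}+\frac{4h}5+\frac h{10}=|W|+1.$$

The set $A'$ contains $a_X$ and lies in $B$. The set $A\cup(W\setminus P)$ has at least $h$ vertices. Those of them in $X\cup W'$ belong to $U_X$ or to $(X\cap W)\setminus P$, and so number fewer than $h$. Hence $B'\ne\varnothing$, and (1) gives $c(A',B')\ge1$.

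No arc from $A'$ to $B'\setminus A$ is blocked by $P\cup U_X$, so these arcs have weight at most $1/2$. It follows that $c(X\cap B,A)\ge1/2$. This can hold for at most $2\alpha$ clusters, which proves the claim.

With probability at least $2^{-12\alpha-1}$, no enclosed cluster anchored in $B$ is selected and at least half of the others are. The step then preserves faithfulness and removes at least $N/20-6\alpha-1\ge N/12000$ clusters. ■

### 3.3 Choice of the Hubs

Given $P$, let $j$ be the least positive integer for which every spread $(P,40j)$-flow has total less than $N/60$. A spread $(P,40n)$-flow has total at most $3N/200$, so $j\le n$.

**Lemma 7** *If $j>h$, then a maximum spread $(P,40(j-1))$-flow satisfies the two conditions on $P$, $d$ and $z$ in Lemma 5.*

**Proof.** Here $d=40(j-1)\ge40h$. The flow has total at least $N/60$, and the arcs with heads in $W$ carry at most $h\cdot3N/(5d)\le3N/200$. The difference is $N/600$. ■

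It remains to choose the hubs, without knowing the target, so that Lemma 6 applies when $j\le h$. Two rules are used.

*Rule I.* Choose $P$ and the sets $U_X$ to minimize $\frac{3N}5|P|+\sum_X|U_X|$, subject to $\sum_X\ell_X(P\cup U_X)\le N/30$. The choice $P=V$ is feasible, so a minimizer exists.

*Rule II.* With $k=s+1$, let $P$ consist of the vertices $v$ such that

$$\sum_{X\not\ni v}\min\{1,\,40k\,c(X,v)\}>\frac{3N}5,\tag{4}$$

and take the sets $U_X$ from Lemma 4(a) with $d=40j$.

**Lemma 8** *Let the clustering be faithful, with $N\ge10^8\alpha$. Under Rule I, if $j\le h$ then (2) and (3) hold.*

**Proof.** Apply Lemma 4(b) with $d=40j$, and write $\ell'_X=\ell_X(P\cup Z\cup U'_X)$. Then

$$\frac{3N}5|Z|+\sum_X|U'_X|<\frac{2jN}3,\qquad\sum_X\ell'_X<\frac N{60}.\tag{5}$$

The choice $(P\cup Z,(U'_X))$ is feasible in Rule I. Comparing it with the minimizer gives (2).

The proof of (3) modifies the minimizer in two stages. The first stage brings the total leak down to at most $N/30-\alpha$, by adding at most $144000\,\alpha j$ elements in total to the sets $U_X$. If the leak is already that small, nothing is done. Otherwise the differences $\ell_X(P\cup U_X)-\ell'_X$ sum to at least $N/60-\alpha\ge N/120$. Each is at most $1$, so at least $N/240$ of them are at least $1/240$. By (5), $\sum_X(|Z|+|U'_X|)\le10jN/9$, so at most $N/540$ clusters have $|Z|+|U'_X|>600j$. This leaves at least $N/432\ge240\alpha$ clusters with difference at least $1/240$ and $|Z|+|U'_X|\le600j$. Adding $Z\cup U'_X$ to $U_X$ for $240\alpha$ of them completes the first stage.

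By symmetry, assume that at most $N/2$ clusters are anchored in $B$, and let $Q=P\cap B$. The second stage replaces $P$ by $P\setminus Q$. It adds $Q$ to $U_X$ if $X$ is anchored in $B$, and adds $(X\cap W)\setminus P$ to $U_X$ if $X$ is anchored in $A$.

The leaks of clusters anchored in $B$ do not change. A cluster anchored in $A$ is disjoint from $Q$, and all of its arcs with tails in $W$ are now blocked. Any of its arcs that becomes unblocked therefore runs from $A$ to $Q\subseteq B$. The total leak grows by at most $c(A,B)\le\alpha$, so the modified choice is feasible. Minimality gives

$$0\le144000\,\alpha j-\frac{3N}5|Q|+\frac N2|Q|+h.$$

Since $j\le h$ and $N\ge10^8\alpha$, it follows that $|Q|\le h/10$. ■

**Lemma 9** *Let the clustering be faithful, with $|W|\le s$ and $N\ge10^8\alpha(s+1)$. Under Rule II, if $j\le h$ then (2) and (3) hold.*

**Proof.** Put $d=40j$, so that $d\le40h\le40k$. In a $(P,d)$-flow, the arcs with head $v\notin P$ carry at most $\sum_{X\not\ni v}\min\{1/d,c(X,v)\}\le3N/(5d)$. Every such flow is thus spread, and $\sum_Xf_X<N/60$. Lemma 4(a) now gives (2).

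Assume again that at most $N/2$ clusters are anchored in $B$, and let $v\in B$. These clusters contribute at most $N/2$ to the sum in (4). The clusters meeting $W$ contribute at most $s$. The others lie in $A$ and contribute at most $40k\alpha$. The sum is at most $3N/5$, so $P\cap B=\varnothing$. ■

The steps are combined in Routine 1. It uses $N_0=10^8\alpha$ under Rule I, and $N_0=10^8\alpha(s+1)$ under Rule II.

**Routine 1**

1. Generate a clustering by Lemma 3.
2. While the number $N$ of clusters is at least $N_0$:
   - Determine $P$, $j$ and the sets $U_X$ by the chosen rule.
   - Toss a fair coin. On heads, perform the pooling step. On tails, if $j>1$, perform the sampling step for a maximum spread $(P,40(j-1))$-flow.
   - If more than $(1-1/12000)N$ clusters remain, return $\varnothing$.
3. Return the union of a uniformly random set of clusters.

**Proof of Theorem 1.** The initial clustering is faithful with probability $n^{-O(\alpha)}$. Consider an iteration that starts from a faithful clustering. If $j>h$, Lemmas 7 and 5 apply. If $j\le h$, Lemma 6 applies by Lemma 8 or Lemma 9. In either case the iteration is successful with probability $e^{-O(\alpha)}$. There are $O(\log n)$ iterations. With probability at least $2^{-N_0}$, the last line picks exactly the clusters anchored in $A$, whose union resolves the target. The overall probability is at least $2^{-N_0}n^{-O(\alpha)}$.

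Rule II takes polynomial time, which proves (b). Under Rule I, the probability is at least some $q=n^{-O(\alpha)}$, and the routine is the same for all targets of a given order. There are at most $3^n$ targets, so $\lceil2n/q\rceil$ independent runs resolve all those of that order with positive probability. Taking the union over the fewer than $n$ possible orders proves (a). ■

## 4 Joint Controllability

From here on, $n$ is again the number of agents. Suppose that $L$ resolves the cut of a pattern $(A,W)$ in the associated graph. Then $L\subseteq F$, and the links counted by the pattern are exactly the links entering $L$ that have no endpoint in $W$. Conversely, let $x\in L\subseteq F$ and $W'\subseteq F\setminus\{x\}$. Removing $W'$ and the remaining links that enter $L$ leaves $x$ unreachable. A bottleneck therefore reduces the search for a failure to at most $n$ problems on the bipartite graph of links entering $L$, one for each protected follower $x$.

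The next lemma handles these problems. Both parts are known in substance, from [17] and [18] respectively, and short proofs are included.

**Lemma 10** *Consider a bipartite graph with a prescribed set of removable vertices. For a set $S$ of removable vertices, let $b(S)$ count the edges with no endpoint in $S$, and let $r=\min\{b(S):|S|\le s\}$.*

*a) A minimizer can be found in time $(2s+1)^s$ times a polynomial.*

*b) A set $S$ with $|S|\le\lceil4s/3\rceil$ and $b(S)\le r$ can be found in polynomial time.*

**Proof.** For (a), take the $2s$ removable vertices of largest degree, or all of them if there are fewer. In the former case, $s$ of them lie in one class and cover disjoint sets of edges. They cover at least as many edges as any $s$ removable vertices outside the list. Some optimal solution thus meets the list, unless the list is empty. Branch on this vertex, delete it, and repeat with $s-1$.

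For (b), solve the linear program that minimizes $\sum_{uv}\max\{0,1-y_u-y_v\}$, subject to $y\in[0,1]^V$, $\sum_vy_v\le s$, and $y=0$ on non-removable vertices. For $\tau$ uniform in $(0,1)$, select the vertices with $y_v>\tau$ in one class and those with $y_v>1-\tau$ in the other. The selected set has expected size at most $s$ and expected $b$-value at most $r$, and it takes only linearly many values. A basic solution for the mixing weights gives two of these sets, $S_1$ and $S_2$, with weights $1-\pi$ and $\pi$, that satisfy the same two bounds. Label them so that $b(S_2)\le b(S_1)$; then $b(S_2)\le r$.

Assign each edge covered by $S_2$ but not by $S_1$ to an endpoint in $S_2$. Add to $S_1$ the $\lceil\pi|S_2|\rceil$ vertices of $S_2$ with most assigned edges. The result has $b$-value at most $b(S_1)-\pi(b(S_1)-b(S_2))\le r$. Return the smaller of this set and $S_2$. With $m=\min\{|S_1|+\pi|S_2|,\,|S_2|\}$, its size is at most $\lceil m\rceil$, and

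$$s\ge(1-\pi)\big(|S_1|+\pi|S_2|\big)+\pi^2|S_2|\ge(1-\pi+\pi^2)\,m\ge\tfrac34m.\qquad■$$

### 4.1 Exact Computation

**Theorem 2** *For a bidirectional network, $\lambda_s$ and a $(\lambda_s,s)$-failure can be computed with high probability in time $(s+2)^{O(s)}n^{O(1)}$. Joint $(r,s)$-controllability can therefore be decided within this time for every $r$.*

**Proof.** First test whether $\lambda_s=0$. If not, then for each $\lambda\in\{1,\dots,n^2\}$ apply Theorem 1(b) to the associated graph, with $\mu=\lambda/2$ and $\alpha=2$, and repeat $2^{O(s)}n^{O(1)}$ times. For $\lambda=\lambda_s$, Lemma 1 shows that an optimal pattern is resolved with high probability. Apply Lemma 10(a) to each returned $L\subseteq F$ and each $x\in L$, with removable set $F\setminus\{x\}$. Every candidate is a valid failure, and the best one is returned. ■

**Remark 1** *The same time bound holds for the global mixed cut problem of [10]. Apply Theorem 1(b) directly to the input graph, and protect one vertex on each side of $L$ in Lemma 10(a).*

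### 4.2 Approximation within the Link Budget

**Theorem 3** *Given a bidirectional network that has an $(r,s)$-failure, an $(r,\lceil4s/3\rceil)$-failure can be found with high probability in polynomial time.*

**Proof.** It may be assumed that $1\le r<n^2$ and $s\ge1$. Multiply the weights of the associated graph by $2/r$. The given failure defines a target of order at most $s$ and value at most $\alpha=2$. Call a mixed cut *cheap* if its order is at most $4s/3$ and its value is less than $1$. By Lemma 1, a cheap cut yields the required failure, so the algorithm stops whenever it finds one.

For each vertex, test the cut that isolates it after removing the $s$ vertices joined to it with largest weight. If none of these cuts is cheap, then Lemma 3 applies. Run Routine 1 with $N_0=2\cdot10^8$, choosing the merging step as follows.

Put $P=\varnothing$ and $d=4s/3$, and apply Lemma 4(a). Suppose that $f_X<1$ for a cluster with $|X|\le|V|/2$, and let $W'=U_X\setminus\{a_X\}$. Then $(X\setminus W',\,W',\,V\setminus(X\cup W'))$ is a cheap cut; its last part is nonempty because $|V|/2\ge2n>d$. Otherwise all clusters but at most one have $f_X=1$. For each of them, at most $s/d=3/4$ of this flow has its head in $W$. Lemma 5, which does not use (1), applies to the union of these flows, and the sampling step is performed.

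With probability $n^{-O(1)}$, a run finds a cheap cut or resolves the target. Repeat polynomially many times, and finish as in Theorem 2, using Lemma 10(b). ■

For a fixed $\varepsilon>0$, the cases $s\le1/\varepsilon$ can be solved by enumeration. Theorem 3 thus approximates $\min\{s:\lambda_s\le r\}$ within $4/3+\varepsilon$ whenever this number is finite. The factor is optimal under a standard hypothesis.

**Proposition 1** *Assume the Small Set Expansion Hypothesis. For every $\varepsilon>0$, it is NP-hard to approximate $\min\{s:\lambda_s\le r\}$ within $4/3-\varepsilon$ in bidirectional networks.*

**Proof.** Manurangsi [19, Lemma 9] proves the following under this hypothesis. For every $\delta>0$, it is NP-hard to distinguish bipartite graphs with classes $X,Y$ of size $q$ that contain $K_{(1/2-\delta)q,(1/2-\delta)q}$ from those that contain no $K_{\delta q,\delta q}$.

Put $M=\lceil q/\delta^2\rceil$ and $r=Mq$. Take two cliques $C_1,C_2$ of $10Mq$ followers each, and one leader linked to all of $C_1$. Choose disjoint groups, with $M$ agents of $C_1$ for each $x\in X$ and $2M$ agents of $C_2$ for each $y\in Y$. Join the groups of $x$ and $y$ completely when $x,y$ are nonadjacent. Match the $2Mq$ grouped agents of $C_2$ to distinct ungrouped agents of $C_1$.

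In the first case, remove the groups outside the biclique. This takes at most $(3/2+3\delta)Mq$ agents, up to rounding, and leaves at most $r$ links entering $C_2$.

In the second case, let $(A,W)$ have cost at most $r$ and $|W|\le2Mq$. It is too costly to split a clique or to cut $C_1$ from the leader, so $A=C_2\setminus W$. Call a group alive if at least a fraction $\delta$ of it survives. Since $2\delta^2M^2>r$, the alive groups form a biclique, so one class has fewer than $\delta q$ of them. If this class is $Y$, then $|W|\ge2(1-\delta)^2Mq$. If it is $X$, then $W$ contains at least $(1-\delta)^2Mq$ grouped agents of $C_1$, and at least $2Mq-r=Mq$ further agents on the matching. Again $|W|\ge2(1-\delta)^2Mq$. The ratio between the two cases tends to $4/3$ as $\delta\to0$. ■

### 4.3 Random and Adversarial Failures Together

**Theorem 4** *There is an absolute constant $C'$ with the following property. Let each link of a bidirectional network survive independently with probability $p$, where opposite links may also be treated as a single link. If*

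$$p\lambda_s\ge C'(r+s+\ln n),$$

*then, with probability at least $1-1/n$, the surviving network has no $(r,s)$-failure.*

**Proof.** Write $\lambda=\lambda_s$ and $t=r+s$. For an integer $i\ge1$, consider the patterns with $|W|\le s$ whose original cost lies in $[i\lambda,(i+1)\lambda)$. By Lemma 1 their cuts are $4i$-minimum, so they are resolved by at most $(5n)^{4Ci}$ sets $L$.

Fix $L$ and a word of length $t$ over the letters *head*, *tail* and *neither*. Start with $Y=\varnothing$ and scan the links entering $L$ in a fixed order. Skip a link if it has an endpoint in $Y$, and inspect it otherwise. At each of the first $t$ inspected links that have survived, add its head, its tail or neither to $Y$, according to the next letter.

Suppose that one of these patterns $(A,W)$ is resolved by $L$ and retains at most $r$ links. Choose the letters so that an endpoint in $W$ is added whenever there is one. Then $Y\subseteq W$ throughout, at least $i\lambda$ links are inspected, and at most $t$ of them have survived. For a fixed set and word, the last two events occur together with probability at most $\Pr[\mathrm{Bin}(i\lambda,p)\le t]\le e^{-ip\lambda/8}$, provided that $C'\ge2$. The total probability is at most

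$$\sum_{i\ge1}(5n)^{4Ci}\,3^t\,e^{-ip\lambda/8},$$

which is at most $1/n$ for a sufficiently large $C'$. ■

**Remark 2** *Sampling theorems are known for edge connectivity [12] and for vertex connectivity [15,20], including sharp constants. Theorem 4 treats mixed failures, up to a constant factor. Applying [12] to every set of failed agents would require $s\ln n$ in place of $s$.*

### 4.4 Directed Networks

Two constructions show that bidirectionality is essential.

**Example 2** Let one leader send links to $v_1,\dots,v_m$, and let $K$ be a bidirectional clique of $m+1$ further followers. Each $v_i$ sends one link into $K$ and receives a link from every agent of $K$. Then $\lambda_0=m$, and $(K\cup S,\varnothing)$ has cost $m$ for every $S\subseteq\{v_1,\dots,v_m\}$. These $2^m$ optimal patterns require distinct bottlenecks.

**Proposition 2** *For general information flow digraphs, deciding whether an $(r,s)$-failure exists is W[1]-hard with parameter $s$.*

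**Proof.** By [10, Theorem 1], it is W[1]-hard in $s$ to decide whether two nonadjacent vertices $\sigma,\tau$ of an undirected graph can be separated by $r$ edges and $s$ other vertices. Make $\sigma$ the leader, and make the edges between the vertices other than $\sigma,\tau$ bidirectional. Replace $\tau$ by a bidirectional clique $K$ of $r+s+2+\deg\tau$ agents. Give each neighbor of $\tau$ one link to its own agent of $K$, and add links from all of $K$ to all other followers.

After $r$ links and $s$ agents are removed, each survivor in $K$ still reaches every surviving follower. A failure must therefore cut off $K$. For that purpose, removing an agent of $K$ is no more useful than removing its in-neighbor outside $K$, if it has one. The two instances are thus equivalent. ■

## 5 Conclusions

The near-minimum mixed cuts of an undirected graph were shown to be restrictions of polynomially many bipartitions, for any number of failed vertices below the vertex connectivity. For bidirectional leader-follower networks, this led to a randomized fixed-parameter algorithm in the number of failed agents alone. It also led to a randomized $(4/3+\varepsilon)$-approximation within the link budget, optimal under the Small Set Expansion Hypothesis, and to a guarantee under combined random and adversarial failures.

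Two limitations remain. The constants were not optimized, and the exponents of the polynomials are far too large for practical use. Moreover, Rule I involves an optimization that is not shown to be tractable, so the exact construction in Theorem 1(b) loses a factor $2^{O(\alpha s)}$. It would be of interest to know whether this loss is avoidable, and whether $n^{2\alpha+O(1)}$ bottlenecks always suffice.
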